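# A Universal Ladder of Regret Rates for Bandits with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured stochastic bandits in which the total switching cost may not exceed a fixed budget. For unrelated arms, Simchi-Levi and Xu showed that the optimal regret exponent descends the ladder $1,2/3,4/7,8/15,\dots$ as the budget grows. We prove that this ladder is universal. Take any problem with finitely many actions whose rewards and observations depend linearly on a parameter in a finite union of polytopes. For all positive switching costs and every budget, the minimax exponent exists and equals $0$, $1/2$, or $1/(2-2^{-q})$ for an integer $q\ge0$. The same list applies to limits on batches and on passes over a stream. Polyhedrality cannot be dropped: on curved parameter sets, every exponent in $(1/2,1)$ occurs with two arms and one switch. We also locate the phase transitions. For every bandit model on a polytope with metric switching costs, the $q$-th transition occurs at budget $qH+O(1)$, where $H$ is an explicit graph traversal quantity.

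## 1. Introduction

A learner who can change her action only a few times usually cannot attain $\sqrt T$ regret in $T$ rounds. Simchi-Levi and Xu (2019) determined what she can attain in the multi-armed bandit. With a fixed number $K$ of arms and at most $S$ switches, the optimal regret is $\widetilde\Theta(T^{\alpha_q})$, where

$$
\alpha_q=\frac1{2-2^{-q}},\qquad q=\Big\lfloor\frac{S-1}{K-1}\Big\rfloor .
$$

The exponent is thus constant on intervals of budgets, called *phases*, and jumps between them. We call the sequence $\alpha_0=1,\ \alpha_1=2/3,\ \alpha_2=4/7,\dots$ the *ladder*.

The same numbers appear in batched bandits and in streaming bandits. In each case they come from an algorithm and a lower bound designed for one problem with unrelated arms. When arms are related, one action can inform the learner about another, and one well-timed switch can do the work of several. One might therefore expect structure to produce new exponents. We show that polyhedral structure produces none above $1/2$.

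### 1.1. Motivating Examples

**Pricing.** A seller with a finite price menu can make only a few price changes. She may know that demand is decreasing or linear, or that revenue is concave. Each assumption confines the vector of mean revenues to a polytope.

**Experiments with shared information.** A promotion may reveal information about similar promotions, and a bundle may reveal the performance of each of its items. These are linear bandits, bandits with feedback graphs, and semi-bandits.

**Indirect feedback.** A platform may observe engagement when its objective is long-run revenue. The reward is then unobserved, as in partial monitoring.

### 1.2. Problem Formulation

A *model* has actions $[K]=\{1,\dots,K\}$ and a parameter set $\Theta\subset\mathbb R^d$. Action $a$ has a mean reward $\mu_a(\theta)\in[0,1]$ and a mean signal $m_a(\theta)\in[0,1]^k$. The learner knows the model but not $\theta$. Playing $a$ reveals $m_a(\theta)$ plus independent noise. The noise law may depend on $a$, and its coordinates are centered and 1-sub-Gaussian.

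**Definition 1.** A model is *polyhedral* if $\Theta$ is a finite union of convex polytopes and all $\mu_a$ and $m_a$ are affine. It is a *polytope bandit* if, in addition, $\Theta$ is a single polytope and $\mu_a$ is a coordinate of $m_a$ for every $a$.

**Admissible policies.** Switching from $a$ to $b\ne a$ costs $c_{ab}\in(0,\infty]$. The costs need not be symmetric or satisfy the triangle inequality. A possibly randomized policy is admissible if its total switching cost never exceeds the budget $S<\infty$.

A *visit* is a maximal run of plays of one action. Let $\mathcal W$ be the finite set of sequences of visited actions whose cost is at most $S$. Let $J$ be their maximum length.

**Optimal regret.** The gap of action $a$ is $\Delta_a(\theta)=\max_b\mu_b(\theta)-\mu_a(\theta)$. The optimal regret is

$$
R_S^*(T)=\inf_{\pi\text{ admissible}}\ \sup_{\theta,\ \text{noise}}\ \mathbb E^\pi\sum_{t=1}^T\Delta_{a_t}(\theta).
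$$

**Research questions.**

1. Which growth rates can $R_S^*(T)$ have?
2. Why do different limits on adaptivity produce the same rates?
3. How much budget does it take to move from one rate to the next?

### 1.3. Main Results and Technical Highlights

**A classification of all exponents.** In every polyhedral model, the optimal regret is $O(\log T)$, $\widetilde\Theta(\sqrt T)$, or $\widetilde\Theta(T^{\alpha_q})$ for some $q$ (Theorem 1). The list of exponents is unchanged for any finite combination of switching, batch and pass limits (Theorem 2). It fails for curved models (Theorem 3).

**The length of a phase.** In every polytope bandit with metric costs, each rung asymptotically costs the length $H$ of a shortest path through a *certificate*, at the worst parameter (Theorems 4 and 5). Near-optimal regret needs a budget of exactly $(H+o(1))\log_2\log T$. For linear bandits we locate every transition to within one switch (Proposition 1).

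**Method.** We reduce the statistical problem to a noise-free game of bounded length. In a polyhedral model, the winner depends on the order of the error scales but not on their values, once they are well separated. The scales can therefore be placed in one way for the upper bound and in another for the lower bound. Balancing either placement gives the ladder, so the bounds match without our solving the game.

**Comparison with prior work.** Simchi-Levi and Xu treat unrelated arms. They also obtain the dependence on a growing $K$, which we do not pursue. Their appendix states an exact rate for switching graphs in terms of an adversarial traveling salesman problem, a forerunner of our game. The doubly exponential schedule comes from Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019). Sweeping a path back and forth, and counting covering windows in the lower bound, come from Simchi-Levi and Xu. To our knowledge, no earlier result classifies switching-constrained rates over a general family of reward and feedback structures.

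### 1.4. Notations and Organization

The norm $\|\cdot\|$ is the maximum norm, and $T\ge3$ throughout. Tildes hide powers of $\log T$. Constants $c,C>0$ may change between lines. Outside Section 4 and its proofs, they may depend on the model and on $\mathcal W$.

Section 2 reviews the literature. Section 3 gives the classification, and Section 4 locates the transitions. Section 5 introduces the game and derives Theorem 1. The remaining proofs are in the appendices.

## 2. Related Literature

### 2.1. Limited Switches and Limited Adaptivity

The ladder is known for batched bandits (Perchet et al. 2016, Gao et al. 2019), multi-pass streaming bandits (Agarwal et al. 2022, He et al. 2024), and bandits with knapsacks under limited switches (Simchi-Levi et al. 2019). Ruan et al. (2021) and Dong et al. (2020) obtain near-optimal regret with few policy changes in linear and assortment models. Pricing with few price changes shows other rates, including iterated logarithms for finite demand classes (Cheung et al. 2017) and polynomial rates for parametric classes (Chen et al. 2020).

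### 2.2. Classification Theorems

Without switching constraints, finite-action partial monitoring has the four exponents $0,1/2,2/3,1$ (Bartók et al. 2014, Kirschner et al. 2023). Cesa-Bianchi et al. (2026) characterize adversarial feedback-graph problems in which switches are penalized. Liu (2026) obtains rational exponents in adaptive control without a switching budget.

Two of our tools have older sources. The comparison of random noise with bounded adversarial error is classical in estimation (Donoho 1994). Bewley and Kohlberg (1976) used quantifier elimination to obtain the asymptotics of game values.

## 3. The Possible Regret Rates

### 3.1. Polyhedral Models

**Theorem 1.** *Fix a polyhedral model, switching costs and a budget $S$. Exactly one of the following holds for all large $T$.*

1. *For some integer $q\ge0$, $\ cT^{\alpha_q}\le R_S^*(T)\le CT^{\alpha_q}(\log T)^{1-\alpha_q}$.*
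2. *$c\sqrt T\le R_S^*(T)\le C\sqrt{T\log T}$.*
3. *$R_S^*(T)\le C\log T$.*

*For rational data and any given $q$, it is decidable whether the exponent is at most $\alpha_q$.*

Regret bounds therefore improve themselves. If a budget permits regret $o(T)$, it permits $\widetilde O(T^{2/3})$. If it permits $o(T^{2/3})$, it permits $\widetilde O(T^{4/7})$, and so on. Likewise, a lower bound of order $T^{0.6}$ implies one of order $T^{2/3}$.

### 3.2. Relationship between Limited Switches and Limited Adaptivity

A *staged protocol* is a finite rooted tree. Each node other than the root carries a nonempty set of actions and is labeled *sequential* or *batched*. The learner descends the tree, chooses children adaptively, and plays $T$ rounds in total.

- At a sequential node, she plays its actions adaptively and leaves when she wishes.
- At a batched node, she fixes on arrival how often to play each of its actions.

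This covers switching budgets, batches with adaptive sizes, and a bounded number of passes over a known stream with a limit on stored arms.

**Theorem 2.** *The three alternatives of Theorem 1 hold for every polyhedral model and staged protocol, with the upper bound in the second replaced by $T^{1/2+o(1)}$.*

The constraint thus selects a rung, but it does not affect which rungs exist.

### 3.3. Curved Models

A model is *semialgebraic* if $\Theta$ and the graphs of its reward and signal maps are semialgebraic.

**Theorem 3.**

(a) *In a semialgebraic model with a fixed switching budget, either $R_S^*(T)=O(\log T)$ or $R_S^*(T)=\widetilde\Theta(T^\alpha)$ for a rational $\alpha\in(0,1]$.*

(b) *For every $\alpha\in(1/2,1)$, some two-armed bandit has optimal regret $\widetilde\Theta(T^\alpha)$ with one switch. Its mean vectors lie on two curves, which are semialgebraic when $\alpha$ is rational.*

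## 4. The Length of a Phase

In this section the model is a polytope bandit, and the costs form a metric with largest value $c_{\max}$. Constants depend only on the model, and not on $S$, $q$ or $T$.

### 4.1. Certificates

Let $A(\theta)$ be the set of optimal actions at $\theta$. For a set $B$ of actions, write $m_B=(m_b)_{b\in B}$ and $\Delta_B=\max_{b\in B}\Delta_b$.

**Definition 2.** A nonempty set $B\subseteq A(\theta)$ is a *certificate* at $\theta$ if, for every $\theta'\in\Theta$,

$$
m_B(\theta')=m_B(\theta)\quad\Longrightarrow\quad \mu_a(\theta')\le\mu_a(\theta)\ \text{ for all }a\in A(\theta).
$$

Let $H(\theta)$ be the least cost of a path that visits every member of some certificate at $\theta$. Set $H=\max_\theta H(\theta)$.

The set $A(\theta)$ is always a certificate. With unit costs, $H=\kappa-1$, where $\kappa$ is the maximum over $\theta$ of the smallest certificate size.

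A certificate can be used to monitor a larger set of candidate actions.

**Lemma 1.** *There are constants $M\ge1$ and $\delta_0>0$ with the following property. For each nonempty $U\subseteq[K]$, either $\Delta_U\ge\delta_0$ throughout $\Theta$, or there exist a nonempty set $B_U$, traversable at cost at most $H$, and an $M$-Lipschitz function $D_U$ such that*

$$
\Delta_{B_U}(\theta)\le D_U\big(m_{B_U}(\theta)\big)\le M\Delta_U(\theta)
\qquad\text{whenever }U\cap A(\theta)\ne\varnothing. \tag{1}
$$

### 4.2. The CS-SE Algorithm

The algorithm samples only $B_U$ while $D_U$ stays small. When $D_U$ becomes large, a pass over $U$ eliminates an action. There are therefore at most $K$ such passes, however many epochs there are.

> **Algorithm 1: Certificate-Sweeping Successive Elimination (CS-SE)**
>
> **Input:** horizon $T$ and number of epochs $q\ge1$.
>
> **Initialization:** Set $r=T^{\alpha_q}$, $\epsilon_i=r^{-(1-2^{-i})}$, $N_i=\lceil6\epsilon_i^{-2}\log T\rceil$ and $\rho(n)=\sqrt{6\log T/n}$. Hats denote current empirical means.
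>
> **Policy** (cut off at round $T$):
>
> 1. Play each action $N_1$ times. Let $U$ contain the actions within $2\epsilon_1$ of the best empirical reward.
> 2. For $i=2,\dots,q$:
>    - *Sweep.* Traverse the path through $B_U$, playing each action $N_i$ times. If $U$ is unchanged since the last sweep, reverse that sweep's direction.
>    - If $D_U(\widehat m_{B_U})\le5M\epsilon_i$, end the epoch.
>    - *Inspection.* Otherwise, record $\widehat v=\widehat\mu_b$ for some $b\in B_U$. Play each $a\in U$ up to $N_i$ times. Discard it at once if, after $n$ of these plays, $\widehat\mu_a+\rho(n)<\widehat v-\epsilon_i$. Among the undiscarded actions, keep in $U$ those within $2\epsilon_i$ of their best empirical reward.
> 3. Play an action of $B_U$ in all remaining rounds.
>
> If $B_U$ is ever undefined, or an inspection fails to shrink $U$, stop switching.

**Theorem 4.** *CS-SE incurs switching cost at most $qH+3K^2c_{\max}$ and has regret at most $Cq\,T^{\alpha_q}\log T$.*

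### 4.3. Lower Bound on Regret

**Theorem 5.** *If $q\ge1$, $S<qH$ and $T\ge2(q+1)$, then $R_S^*(T)\ge cq^{-4}T^{\alpha_q}$.*

### 4.4. Phase Transitions

Let $S_q$ be the infimum of the budgets that permit regret $\widetilde O(T^{\alpha_q})$.

**Corollary 1.** *For every $q\ge1$,*

$$
(q-1)H\le S_q\le qH+3K^2c_{\max}.
$$

*If $H>0$, a budget of $(H+o(1))\log_2\log T$ is necessary and sufficient for regret $\widetilde O(\sqrt T)$.*

The first claim is immediate from Theorems 4 and 5. For the second, note that $2^{-q-2}\le\alpha_q-\frac12\le2^{-q-1}$. Thus $q=\lceil\log_2\log T\rceil$ suffices in Theorem 4. Conversely, if $q=\lfloor S/H\rfloor+1\le\log_2\log T$, then Theorem 5 forces $2^{-q}\log T=O(\log\log T)$.

**Table 1.** Asymptotic phase length with unit costs (verified in Appendix K).

| Model | Switches per rung |
|---|---|
| Unrelated arms, Lipschitz rewards, or pricing with monotone demand | $K-1$ |
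| Concave rewards on $K\ge2$ ordered arms | $1$ |
| Linear bandit of rank $d$ | $d-1$ |
| Undirected feedback graph with self-loops | independence number $-\,1$ |
| Semi-bandit choosing $s$ of $N$ items | $N-s$ |

Here a *linear bandit of rank $d$* has $m_a=\mu_a=\frac12+\langle x_a,\theta\rangle$, where the distinct vectors $x_a$ span $\mathbb R^d$ and $0$ is interior to $\Theta$. For this model the additive term can be nearly determined.

**Proposition 1.** *In a linear bandit of rank $d\ge2$ with unit costs, $(d-1)q+1\le S_q\le(d-1)q+2$ for every $q\ge1$.*

## 5. The Measurement Game and the Proof of the Classification

### 5.1. The Game

Fix $L\ge2$ *levels*. Level $i$ has a *precision* $\epsilon_i$ and a *tolerance* $\gamma_i>0$, where $1\ge\epsilon_1\ge\dots\ge\epsilon_L>0$ and $\gamma_1\ge1$. At step $j=1,2,\dots$:

1. The learner names an action $a_j$ with $(a_1,\dots,a_j)\in\mathcal W$.
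2. The adversary announces $y_j\in\mathbb R^k$.
3. The learner chooses a level $i_j$.

The play ends when she chooses level $L$. She must do so if her sequence has no extension in $\mathcal W$. She wins if every $\theta\in\Theta$ satisfies

$$
\Big[\,\|m_{a_j}(\theta)-y_j\|\le\epsilon_{i_j}\ \text{ for all }j\,\Big]
\quad\Longrightarrow\quad
\Big[\,\Delta_{a_j}(\theta)\le\gamma_{i_j}\ \text{ for all }j\,\Big]. \tag{2}
$$

A parameter satisfying the left side is *consistent* with the play. A level stands for the duration of a visit: a longer visit measures more precisely, but needs a smaller gap. The game has at most $J$ steps, so one player has a winning strategy.

### 5.2. The Three-Step Approach to Establish Theorem 1

The first two steps hold in every model. Their constants do not depend on $L$, $\epsilon$ or $\gamma$.

**Step 1: a win gives a policy.**

**Lemma 2.** *If the learner wins and $L\le T$, then*

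$$
R_S^*(T)\le C\Big(\log T\,\max_{i<L}\frac{\gamma_i}{\epsilon_i^2}+T\gamma_L\Big).
$$

**Step 2: a loss gives a lower bound.**

**Lemma 3.** *If the adversary wins and $J\epsilon_{L-1}^{-2}<T$, then*

$$
R_S^*(T)\ge cL^{-2J}\min_{2\le i\le L}\frac{\gamma_i}{\epsilon_{i-1}^2}.
$$

**Step 3: only the order of the scales matters.** Set $\gamma_1=1$. Call $(\epsilon,\gamma)$ *$\Lambda$-separated* if, when its $2L$ entries are sorted, each is at least $\Lambda$ times the next.

**Lemma 4.** *For a polyhedral model and fixed $\mathcal W$, there is $\Lambda\ge2$, independent of $L$, such that the winner at a $\Lambda$-separated point depends only on the order of its entries.*

**Proof of Theorem 1.** For $q\ge1$, let $\Gamma_q$ be the game with $L=q+1$ and separated parameters in the order

$$
1\gg\gamma_2\gg\epsilon_1\gg\gamma_3\gg\epsilon_2\gg\dots\gg\gamma_{q+1}\gg\epsilon_q\gg\epsilon_{q+1}. \tag{3}
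$$

Its winner is well defined by Lemma 4. The order (3) lets $\gamma_{i+1}$ lie anywhere between $\Lambda\epsilon_i$ and $\epsilon_{i-1}/\Lambda$, where $\epsilon_0=1$. We use both extremes. For large $r$, put $\epsilon_i=r^{-(1-2^{-i})}$, so that

$$
\epsilon_{i-1}/\epsilon_i^2=r. \tag{4}
$$

*Suppose the learner wins $\Gamma_q$.* Take $r=(T/\log T)^{\alpha_q}$ and $\gamma_{i+1}=\Lambda\epsilon_i$ for $i\ge1$. These parameters satisfy (3) for large $T$. By (4), $\gamma_i/\epsilon_i^2\le\Lambda r$. Also $T\gamma_{q+1}=\Lambda r\log T$. Lemma 2 gives

$$
R_S^*(T)\le CT^{\alpha_q}(\log T)^{1-\alpha_q}. \tag{5}
$$

This bound holds trivially for $q=0$.

*Suppose the adversary wins $\Gamma_{q+1}$, where $q\ge0$.* Take $r=(T/(2J))^{\alpha_q}$ and $\gamma_{i+1}=\epsilon_{i-1}/\Lambda$ for $i\ge1$. The required order again holds for large $T$. We have $J\epsilon_{q+1}^{-2}=T/2$, and $\gamma_{i+1}/\epsilon_i^2=r/\Lambda$ by (4). Lemma 3 gives

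$$
R_S^*(T)\ge cT^{\alpha_q}. \tag{6}
$$

If the learner loses some game, let $\Gamma_{q+1}$ be the first one. Then (5) and (6) give the first alternative.

*Suppose she wins every $\Gamma_q$.* Take instead $\epsilon_i=\Lambda^{-2i}$ and $\gamma_{i+1}=\Lambda\epsilon_i$. Let $q\ge1$ be least with $\epsilon_q\le\sqrt{\log T/T}$. Since $\Lambda$ does not depend on $L$, she wins at these parameters. We have $\gamma_i/\epsilon_i^2\le\Lambda^3/\epsilon_i$, so Lemma 2 gives $R_S^*(T)\le C\sqrt{T\log T}$.

To separate the last two alternatives, consider the two-level game with order $1\gg\epsilon_1\gg\epsilon_2\gg\gamma_2$.

- If the learner wins, take $(\epsilon_1,\epsilon_2,\gamma_2)=(\Lambda^{-1},\Lambda^{-2},1/T)$. Lemma 2 gives $R_S^*(T)\le C\log T$.
- If the adversary wins, take $(\epsilon_1,\epsilon_2,\gamma_2)=\sqrt{2J/T}\,(1,\Lambda^{-1},\Lambda^{-2})$. Lemma 3 gives $R_S^*(T)\ge c\sqrt T$.

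Finally, for $q\ge1$, (5) and (6) show that the exponent is at most $\alpha_q$ exactly when the learner wins $\Gamma_q$. For rational data, the elimination in the proof of Lemma 4 decides this. ∎

## 6. Concluding Remarks

The ladder has two causes. A visit of length $n$ measures to precision $n^{-1/2}$, and polyhedral geometry sees only the order of separated scales. Neither cause is specific to unrelated arms or to switching.

Several questions remain. Our constants depend on the model and may be large, so the results do not describe growing dimension. The policy behind Theorem 1 need not be computationally efficient. The class $O(\log T)$ contains finer rates that we do not distinguish. Finally, we do not know whether the additive term in Corollary 1 is eventually constant or periodic in $q$.

## References

Agarwal A, Khanna S, Patil P (2022) A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*.

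Bartók G, Foster D, Pál D, Rakhlin A, Szepesvári C (2014) Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39(4).

Bewley T, Kohlberg E (1976) The asymptotic theory of stochastic games. *Math. Oper. Res.* 1(3).

Bochnak J, Coste M, Roy MF (1998) *Real Algebraic Geometry* (Springer).

Cesa-Bianchi N, Cesari T, Colomboni R, Esposito E, Fusco F, Koren T (2026) The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851.

Cesa-Bianchi N, Dekel O, Shamir O (2013) Online learning with switching costs and other adaptive adversaries. *NeurIPS*.

Chen B, Chao X, Wang Y (2020) Data-based dynamic pricing and inventory control with censored demand and limited price changes. *Oper. Res.* 68(5).

Cheung WC, Simchi-Levi D, Wang H (2017) Dynamic pricing and demand learning with limited price experimentation. *Oper. Res.* 65(6).

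Dong K, Li Y, Zhang Q, Zhou Y (2020) Multinomial logit bandit with low switching cost. *ICML*.

Donoho D (1994) Statistical estimation and optimal recovery. *Ann. Statist.* 22(1).

Ferrante J, Rackoff C (1975) A decision procedure for the first order theory of real addition with order. *SIAM J. Comput.* 4(1).

Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. *NeurIPS*.

He Y, Ye Z, Zhang C (2024) Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49(4).

Kirschner J, Lattimore T, Krause A (2023) Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR* 24.

Liu Z (2026) Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.

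Perchet V, Rigollet P, Chassang S, Snowberg E (2016) Batched bandit problems. *Ann. Statist.* 44(2).

Ruan Y, Yang J, Zhou Y (2021) Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.

Simchi-Levi D, Xu Y (2019) Phase transitions in bandits with switching constraints. arXiv:1905.10825.

Simchi-Levi D, Xu Y, Zhao J (2019) Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

# Appendices

## Part I. Proof of Upper Bounds

### A. Proof of Lemma 1

Let $Z=\{\theta\in\Theta:\mu_b(\theta)\le\mu_a(\theta)\text{ for all }a\in U,\ b\in[K]\}$. If $Z$ is empty, compactness bounds $\Delta_U$ away from zero.

Otherwise, choose $\theta^\circ$ in the relative interior of $Z$. Choose a certificate $B=B_U$ at $\theta^\circ$ that is traversable at cost at most $H$. For $a\in U\subseteq A(\theta^\circ)$, the linear program

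$$
\max\{\mu_a(\theta):\theta\in\Theta,\ m_B(\theta)=m_B(\theta^\circ)\}
$$

has value $\mu_a(\theta^\circ)$. By linear programming duality, there is an affine function $g_a$ with $\mu_a\le g_a\circ m_B$ on $\Theta$ and equality at $\theta^\circ$. Define

$$
D_U(m_B)=\max_{a\in U,\ b\in B}\big(g_a(m_B)-\mu_b\big).
$$

This is a Lipschitz function of $m_B$, because $\mu_b$ is one of its coordinates. Taking $a$ optimal gives the left inequality in (1).

On $Z$, each affine function $g_a\circ m_B-\mu_b$ is at least $\mu_a-\mu_b\ge0$. It vanishes at the relative interior point $\theta^\circ$, so it vanishes on all of $Z$.

Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Hence $\operatorname{dist}(\theta,Z)\le C\Delta_U(\theta)$ for $\theta\in\Theta$. This gives the right inequality in (1). There are finitely many pairs $(U,B)$, so $M$ and $\delta_0$ can be chosen uniformly. ∎

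### B. Proof of Lemma 2

We define a policy that runs indefinitely and bound its regret in the first $T$ rounds. It maintains a winning position of the game. Set $N_i=\lceil64\epsilon_i^{-2}\log T\rceil$.

At a winning position, start a visit to the action $a$ named by a winning strategy. Let $W_i$ be the set of announcements after which level $i$ is a legal winning move. The sets $W_1,\dots,W_L$ cover $\mathbb R^k$.

For $i=1,\dots,L$ in turn, take the mean of the first $N_i$ observations of the visit. Round it to a fixed grid, with error at most $\epsilon_i/4$, and call the result $\widehat y_i$. Rounding makes all choices functions of countably many possible inputs, so the policy is measurable.

At the first $i$ for which some $y\in W_i$ satisfies $\|y-\widehat y_i\|\le\epsilon_i/2$, record announcement $y$ and level $i$. If $i<L$, start the next visit. If $i=L$, or no such $i$ exists, stay at $a$ forever. Every recorded move is legal, so the policy is admissible.

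Generate an independent row of observations for each visit index and action. Except with probability $2JKLk/T^2$, every rounded mean is within $\epsilon_i/2$ of the corresponding true signal.

On this event every visit records a level, because $m_a(\theta)$ belongs to some $W_i$. The recorded announcement is within $\epsilon_i$ of $m_a(\theta)$. Thus the recorded play is won and $\theta$ is consistent with it.

By (2), a visit of level $i<L$ has regret at most $N_i\gamma_i$, and the last visit has regret at most $T\gamma_L$. There are at most $J$ visits. The exceptional event adds at most $2JKk$, which is absorbed because $\gamma_1/\epsilon_1^2\ge1$. ∎

### C. Proof of Theorem 4

**Switching cost.** Each sweep costs at most $H$. Consecutive sweeps share an endpoint unless an inspection separates them. The first epoch and the move after it use at most $K$ switches. There are at most $K$ inspections, and each uses at most $K+1$ switches including the move after it. The total cost is at most $qH+K(K+2)c_{\max}\le qH+3K^2c_{\max}$.

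**Regret.** Since $\epsilon_1\le T^{-1/4}$, we may assume $4\epsilon_1<\delta_0$ by enlarging $C$. Except with probability $2Kk/T^2$, every empirical signal based on $n\le T$ observations has error at most $\rho(n)$. We work on this event. Note that $\rho(N_i)\le\epsilon_i$ and $N_i\epsilon_{i-1}\le7r\log T$.

We claim that after epoch $i$,

$$
A(\theta)\subseteq U,\qquad B_U\text{ is defined},\qquad \Delta_{B_U}\le6M\epsilon_i. \tag{7}
$$

The first epoch keeps all optimal actions and gives $\Delta_U\le4\epsilon_1$. Lemma 1 then gives (7).

Suppose (7) holds after epoch $i-1$. If epoch $i$ has no inspection, the true value of $D_U$ is at most $6M\epsilon_i$, and (1) gives (7).

If there is an inspection, the true value exceeds $4M\epsilon_i$, so $\Delta_U>4\epsilon_i$. An action discarded early has $\mu_a<\mu_b$. Hence all optimal actions survive, and the new set satisfies $\Delta_U\le4\epsilon_i$. It is strictly smaller than the old set, and Lemma 1 again gives (7).

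By (7), the sweep in epoch $i$ has regret $O(N_i\epsilon_{i-1})$. During an inspection, an action that is played for the $(n+1)$st time satisfies

$$
\Delta_a\le6M\epsilon_{i-1}+2\epsilon_i+2\rho(n).
$$

Since $\sum_{n\le N_i}\rho(n)\le2N_i\epsilon_i$, the inspection also has regret $O(N_i\epsilon_{i-1})$. The first epoch has regret at most $KN_1$. The final commitment has regret at most $6MT\epsilon_q=6Mr$. The total is $O(qr\log T)$. ∎

### D. The Upper Bound in Proposition 1

Use $\epsilon_i$ and $N_i$ from Algorithm 1. Maintain a face $F$ of $P=\operatorname{conv}\{x_a\}$, initially $P$ itself.

In epoch $i=1,\dots,q$, choose a basis of $\operatorname{span}F$ among the actions in $F$. Start from the current action if it lies in $F$, and play each basis action $N_i$ times. With high probability, as in Appendix C, this estimates every reward in $F$ to within $C\epsilon_i$. Let $U$ contain the actions of $F$ within $2C\epsilon_i$ of the best estimate. Replace $F$ by the smallest face containing $U$. Commit to an action in $F$ after epoch $q$, or as soon as $F$ is a single point.

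The set $U$ contains an optimal action and has gaps $O(\epsilon_i)$. Its centroid lies in the relative interior of the new face. The gap extends to a nonnegative affine function on $P$, and there are finitely many sets $U$. Hence all actions in the new face have gap $O(\epsilon_i)$. The regret is $O(qT^{\alpha_q}\log T)$, as in Appendix C.

An epoch uses at most $d-1$ switches, including the move into it, unless $F$ has just shrunk and still spans $\mathbb R^d$. In that case it uses at most $d$. Such a face has dimension exactly $d-1$, so this happens at most once. The commitment adds one switch, for a total of at most $(d-1)q+2$. ∎

## Part II. Proof of Lower Bounds

All lower bounds use standard Gaussian noise. Let $P$ and $Q$ be two laws of a policy's random seed and a finite table of independent Gaussian observations. Suppose they differ only by a shift $z$ in the means of the table. Then $\mathbb E_P(dQ/dP)^2=e^{\|z\|_2^2}$, so Cauchy–Schwarz gives, for every event $E$,

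$$
P(E)\ge Q(E)^2e^{-\|z\|_2^2}. \tag{8}
$$

### E. Proof of Lemma 3

Fix an admissible policy and a winning strategy of the adversary. Put $n_i=\lfloor\epsilon_i^{-2}\rfloor$. We run the policy on artificial data, which need not come from any parameter.

When the policy starts visit $j$, give its action $a_j$ to the adversary and obtain $y_j$. Feed the policy independent $N(y_j,I)$ observations during this visit.

- If it leaves after $n\le n_{L-1}$ plays, record the least level $i_j$ with $n\le n_{i_j}$.
- If it chooses $a_j$ for the $(n_{L-1}+1)$st time in this visit, record level $L$ and stop.

Since $Jn_{L-1}<T$, the experiment stops within the horizon and produces a legal play. A visit of level $i\ge2$ lasts more than $\epsilon_{i-1}^{-2}$ rounds.

There are at most $|\mathcal W|L^J$ possible records $w=(a_1,i_1,\dots,a_s,i_s)$. Choose one with probability at least $(|\mathcal W|L^J)^{-1}$. It determines the announcements $y_1,\dots,y_s$. The adversary wins this play, so there are a consistent parameter $\theta_w$ and a step $j^*$ with

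$$
\Delta_{a_{j^*}}(\theta_w)>\gamma_{i_{j^*}}.
$$

Here $i_{j^*}\ge2$, because $\gamma_1\ge1$.

Let $E$ be the event that the policy produces the record $w$. It is determined by the seed and a table whose row $j$ holds the first $n_{\min(i_j,L-1)}$ observations for visit $j$.

The probability of $E$ in the artificial experiment equals its probability when row $j$ has mean $y_j$ for every $j$, since the two experiments agree until the record departs from $w$. Likewise, its probability under $\theta_w$ equals its probability when row $j$ has mean $m_{a_j}(\theta_w)$.

By consistency, the shift between these two tables satisfies

$$
\|z\|_2^2\le\sum_j k\,n_{\min(i_j,L-1)}\,\epsilon_{i_j}^2\le Jk.
$$

By (8), $P_{\theta_w}(E)\ge e^{-Jk}(|\mathcal W|L^J)^{-2}$. On $E$, visit $j^*$ alone has regret at least $\gamma_{i_{j^*}}/\epsilon_{i_{j^*}-1}^2$. ∎

### F. Proof of Theorem 5

The hypothesis implies $H>0$. Fix $\theta$ with $H(\theta)=H$, and write $A=A(\theta)$ and $v=\max_a\mu_a(\theta)$. Let $\delta$ be the least positive gap at $\theta$, or $1$ if there is none.

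For each $B\subseteq A$ that is not a certificate, fix $\theta^B\in\Theta$ with

$$
m_B(\theta^B)=m_B(\theta),\qquad \max_{a\in A}\mu_a(\theta^B)\ge v+\eta,
$$

where $\eta>0$ is common to all such $B$. No singleton is a certificate, so this is also possible for $B=\varnothing$.

Set $r=(T/(2q+2))^{\alpha_q}\ge1$. For $0\le i\le q$, put $\ell_i=\lceil r^{2-2^{-i}}\rceil$ and $t_i=\ell_0+\dots+\ell_i$. Then $t_q\le T$.

If the policy has regret at least $\delta r/2$ under $\theta$, we are done. Otherwise, with probability at least $1/2$, it plays actions outside $A$ at most $r$ times.

One of the $q$ windows $[t_{i-1},t_i]$ contains switching cost less than $H$. The actions of $A$ played in that window do not form a certificate. Hence there are an index $i\ge1$ and a non-certificate $B$ such that the following event $E$ has probability at least $1/(q2^{K+1})$ under $\theta$:

- actions outside $A$ are played at most $r$ times by round $t_i$; and
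- the actions of $A$ played in $[t_{i-1},t_i]$ are exactly those of $B$.

On $E$, actions outside $B$ are played at most $n$ times by round $t_i$, where

$$
n=2t_{i-1}\le4q\,r^{2-2^{1-i}}.
$$

So $E$ is determined by the seed, the observations of the actions in $B$, and the first $n$ observations of each other action.

Put $\epsilon=\delta/\sqrt n$ and $\theta'=\theta+\epsilon(\theta^B-\theta)\in\Theta$. The signals of $B$ are unchanged, and every other signal coordinate changes by at most $\epsilon$. By (8),

$$
P_{\theta'}(E)\ge e^{-Kk}(q2^{K+1})^{-2}.
$$

Under $\theta'$, every action in $B$ or outside $A$ has reward at most $v$, while the best reward is at least $v+\eta\epsilon$. On $E$, the window therefore has regret at least $\ell_i\eta\epsilon\ge\eta\delta r/(2\sqrt q)$. The expected regret is at least $cq^{-5/2}r\ge c'q^{-4}T^{\alpha_q}$. ∎

### G. The Lower Bound in Proposition 1

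Let $S=(d-1)q$, so that $J=S+1$. By (6), it suffices to show that the adversary wins $\Gamma_q$. By Lemma 4, we may take the separation in (3) as large as we wish.

For each proper subspace spanned by actions, fix a nonzero normal vector $u$ with $\pm u\in\Theta$. All values $|\langle x_a,u\rangle|$ are at most $1/2$, and the nonzero ones are at least a constant $c>0$.

The adversary begins by announcing $1/2$ at every step. Let $j_0=1$, and let $j_i$ be the first step with level greater than $i$.

Suppose that at some step before $J$ we reach $j_i<j_{i-1}+d-1$. The steps so far with level at least $i$ lie in $[j_{i-1},j_i]$, so their actions span a proper subspace. Let $u$ be its normal. Both parameters $\pm\epsilon_{i-1}u$ are consistent so far. Under one of them, the current action has gap at least $c\epsilon_{i-1}>\gamma_{i+1}$, which exceeds its tolerance. The adversary answers according to that parameter from then on and wins.

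If this never happens, the play reaches step $J$, and at most $d-1$ earlier steps have level $q$. Once $a_J$ is named, let $u$ be normal to the actions of those steps, or to $x_{a_J}$ if there are none. Both parameters $\pm\epsilon_{q-1}u$ are consistent with the earlier steps.

- If $\langle x_{a_J},u\rangle=0$, choose the sign that raises some action's reward above $1/2$.
- Otherwise, choose the sign that lowers the reward of $a_J$. An earlier action still has reward $1/2$.

In either case $a_J$ has gap at least $c\epsilon_{q-1}>\gamma_{q+1}$. The adversary announces its reward under the chosen parameter. The learner must choose level $q+1$ and loses. ∎

## Part III. Completion of the Classification

### H. Proof of Lemma 4

Write the statement that the learner wins as a formula in the free variables $(\epsilon,\gamma)$. Her moves are finite disjunctions. The announcements and the final parameter are universally quantified real variables. By (2) and polyhedrality, every atom is an affine inequality.

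The size of the formula grows with $L$, but two things do not. Real quantifiers are nested to depth at most $Jk+d$. All coefficients, including constant terms, lie in a fixed finite set $\mathcal C_0$.

We eliminate the quantifiers from the inside out, as in Ferrante and Rackoff (1975). Suppose $\varphi$ is a Boolean combination of sign conditions on affine forms. The truth of $\exists x\,\varphi$ depends only on the signs of the forms that do not involve $x$, and on the order, with ties, of the roots in $x$ of the other forms.

If $f$ and $g$ have nonzero $x$-coefficients $\beta$ and $\beta'$, the order of their roots is determined by the sign of $\beta'f-\beta g$. This form does not involve $x$. Universal quantifiers are handled by negation. Thus one layer of elimination changes the coefficient set from $\mathcal C$ to a subset of

$$
\mathcal C\cup\{\beta'\xi-\beta\xi':\beta,\beta',\xi,\xi'\in\mathcal C\}.
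$$

After $Jk+d$ layers, the winner is determined by the signs of affine forms in $(\epsilon,\gamma)$. Their coefficients lie in a finite set independent of $L$. Let $\beta_-$ and $\beta_+$ be the least and greatest nonzero absolute values in this set, and put $\Lambda=2+\beta_+/\beta_-$.

Treat the constant term of a form as the coefficient of $\gamma_1=1$. At a $\Lambda$-separated point, let $z$ be the largest entry with a nonzero coefficient. Its term has absolute value at least $\beta_-z$. The other terms have total absolute value at most $\beta_+z/(\Lambda-1)<\beta_-z$. So the sign of each form depends only on the order of the entries. ∎

### I. Proof of Theorem 2

We modify the game. The learner descends the protocol tree. At a node she makes *requests* $(a,i)$, where $a$ is available there and $i$ is a level. The adversary answers each with a vector $y$. Requests are made one at a time at a sequential node and all at once at a batched node. None is repeated within a node.

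The play ends when a request of level $L$ is answered, and the learner loses if she never makes one. Otherwise the winner is decided by (2), applied to all requests. If the tree has height $h$, there are at most $J=hKL$ requests. We verify Lemmas 2–4 at separated parameters, with constants that may now depend on $L$.

*Lemma 2.* Implement a request $(a,i)$ with $i<L$ by $N_i$ plays, and use the rounded empirical mean as the answer. When the strategy requests $(a,L)$, play $a$ in all remaining rounds. For the analysis, answer this request and any simultaneous ones with the true signals. On the event that all estimates are accurate, $\theta$ is consistent with a won play. The bound follows as in Appendix B.

*Lemma 3.* Put $n_0=0$. When the policy schedules its $(n_{i-1}+1)$st play of $a$ at the current node, request $(a,i)$. If $i<L$, draw observations $n_{i-1}+1,\dots,n_i$ from $N(y,I)$, where $y$ is the answer. At a batched node, all these requests are known on arrival.

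A request of level $L$ must occur because $hKn_{L-1}<T$. A request of level $i\ge2$ implies more than $\epsilon_{i-1}^{-2}$ plays of its action. The number of records is bounded independently of $T$, and each request contributes at most $k$ to $\|z\|_2^2$. The argument of Appendix E applies with one table row per request.

*Lemma 4.* For fixed $L$, the winning condition is again a formula with affine atoms. Appendix H gives a separation constant $\Lambda_L$.

The proofs of (5), (6) and the final two-level dichotomy each use a fixed $L$, so they are unchanged. If the learner wins every $\Gamma_q$, then (5) holds for every $q$. This gives the upper bound $T^{1/2+o(1)}$. ∎

### J. Proof of Theorem 3

**(a)** Let $G(\tau,r)$ be the game of Section 5.1 with real levels $n\in[1,\tau]$. Level $n$ has precision $n^{-1/2}$ and tolerance $r/n$, and level $\tau$ ends the play. Define

$$
V(\tau)=\inf\{r\ge1:\text{the learner wins }G(\tau,r)\}\in[1,\tau].
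$$

We use two standard facts (Bochnak et al. 1998). Sets defined by first-order formulas over semialgebraic sets are semialgebraic. A positive semialgebraic function of one variable is asymptotic at infinity to $c\tau^\alpha$ for some $c>0$ and rational $\alpha$. The game has bounded length, so $V(\tau)\sim c\tau^\alpha$ with $\alpha\in[0,1]$ rational.

For $\tau$ a power of two, let $G'(\tau,r)$ allow only levels that are powers of two. A loss in $G(\tau,r)$ implies a loss in $G'(\tau,r)$. A win in $G(\tau,r)$ implies a win in $G'(2\tau,2r)$: round each nonterminal level up to a power of two, and replace the terminal level by $2\tau$. This sharpens the precisions and does not reduce the tolerances.

Choose a power of two $\tau\in[T,2T)$ and take $r=2V(\tau)$. Lemma 2 gives $R_S^*(T)\le CT^\alpha\log T$.

If $\alpha>0$, choose a power of two $\tau\in(T/(2J),T/J]$ and take $r=V(\tau)/2$, which is at least $1$ for large $T$. Lemma 3 gives $R_S^*(T)\ge cT^\alpha/(\log T)^{2J}$.

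**(b)** Put $p=2(1-\alpha)\in(0,1)$ and $f(x)=\operatorname{sgn}(x)|x|^p$. Each arm reveals its own reward. Let $(\mu_1,\mu_2)$ range over the two curves

$$
\tfrac18\big(2+x,\ 2+x+f(x)\big),\qquad \tfrac18\big(6+x+f(x),\ 6+x\big),\qquad x\in[-1,1].
$$

On their union, $\mu_2-\mu_1$ is a $p$-Hölder function of $\mu_1$. Indeed, it is $p$-Hölder on the first curve and 1-Lipschitz on the second, and the two ranges of $\mu_1$ are separated.

For the upper bound, start at arm 1. After $n$ plays, switch if arm 2 is optimal for every parameter with $|\mu_1-\widehat\mu_1|\le\rho(n)$. When all these confidence intervals are valid, a switch is always correct. Before the switch, the gap is $O(\rho(n)^p)$. The regret is $\widetilde O(T^{1-p/2})$.

For the lower bound, suppose the policy starts at arm 1 with probability at least $1/2$, and use the first curve. Otherwise use the second curve and exchange the arms. Split the event of starting at arm 1 according to whether that arm is played at least $T/2$ times. At $x=0$, one part has probability at least $1/4$.

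With only one switch, both parts are determined by the seed and the observations of arm 1. Take $x=T^{-1/2}$ for the first part and $x=-T^{-1/2}$ for the second. By (8), the chosen event keeps constant probability. On it, the regret is at least $T^{1-p/2}/16$. ∎

### K. Verification of Table 1

*Unrelated, Lipschitz and monotone-demand models.* In each case, an interior point of the set of mean vectors makes all arms optimal. For prices $0<p_1<\dots<p_K\le1$, take demands $p_1/(2p_a)$. At such a point any one reward can be raised alone, so $\kappa=K$.

*Concave rewards.* The optimal arms form an interval. Two adjacent equal values of a concave sequence are maximal, so $\kappa\le2$. The constant sequence $1/2$ can be tilted about any single arm, so $\kappa=2$.

*Linear bandits.* At most $d$ optimal actions span all the optimal actions, and they form a certificate. At $\theta=0$, a nonspanning set has a normal direction that raises another reward. Thus $\kappa=d$.

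*Feedback graphs.* Here $\Theta=[0,1]^K$, and an action reveals the rewards in its closed neighborhood. A maximal independent subset of $A(\theta)$ observes all of $A(\theta)$, so it is a certificate. If a maximum independent set has means $1/2$ and all other means are $1/4$, each of its members is needed. Thus $\kappa$ is the independence number.

*Semi-bandits.* An action reveals its $s$ items and earns their average. Take one optimal action. For each other item that belongs to some optimal action, add one optimal action containing it. This gives a certificate of size at most $N-s+1$. If $s-1$ items have mean $3/4$ and the rest have mean $1/2$, all $N-s+1$ optimal actions are needed. Thus $\kappa=N-s+1$. ∎
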